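# Dimension-free accuracy of the linearized Laplace approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The posterior of a neural network spreads along curved sets of reparameterizations, which the Laplace approximation does not follow. Its linearized predictive nevertheless gives useful error bars. We prove that these error bars have the size of the exact Bayesian ones, up to subpolynomial factors. For labels drawn from the model, let $v$ be the expected predictive variance of the exact posterior, and let $\ell$ be that of the linearized Laplace approximation at a posterior draw. For networks with smooth activations and every $\varepsilon\in(0,1)$,
$$v\le C\ell^{1-\varepsilon},\qquad \ell\le Cv^{1-\varepsilon}.$$
The constant does not depend on the widths, the input dimension, the input distribution or the sample size. The result follows from a general inequality between mutual information and the expected log-determinant of the regularized Gauss-Newton matrix. For polynomial models, these two agree up to a factor that depends only on the degree. Without linearization, the predictive variance of a wide tanh network stays above an absolute constant.

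## 1 Introduction

The usual justification of Laplace's approximation is that the posterior is close to a Gaussian. In deep learning this premise fails. Many weights give the same training predictions, and the posterior spreads over the curved sets that they form. Drawing weights from the Gaussian then underfits. Yet the *linearized Laplace approximation* (LLA), which also replaces the network by its first-order expansion, works well in practice (Khan et al., 2019; Immer et al., 2021).

A small model shows the phenomenon. Take
$$f(a,b)=\langle a,b\rangle/\sqrt m,\qquad a,b\in\mathbb R^m, \tag{1}$$
with a standard Gaussian prior and one observation of noise variance $\sigma^2$. Center the Laplace approximation at a posterior draw. As $m\to\infty$, the expected variance of $f$ has the following limits.

| Exact posterior | Linearized Laplace | Sampled Laplace |
|---|---|---|
| $\dfrac{\sigma^2}{1+\sigma^2}$ | $\dfrac{2\sigma^2}{2+\sigma^2}$ | $1+\dfrac{2\sigma^2}{2+\sigma^2}$ |

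The LLA is within a factor two at every noise level. Sampled Laplace is off by an unbounded factor.

Roy et al. (2024) trace this difference to reparameterizations. The kernel of the generalized Gauss-Newton (GGN) matrix is tangent to the set of equivalent weights, and linearization makes motion in that kernel harmless. This explains why the LLA keeps the training fit. It does not compare the LLA with the exact posterior. A single Jacobian sees neither the other modes nor the way the kernel turns from point to point. *Why should it know how uncertain the posterior is?*

**In this paper**, we prove that on average it does. We show that the Laplace Occam factor matches the exact information gain (Theorems 3.1 and 4.1). We deduce that the LLA variance matches the exact posterior variance, both on the training inputs and on fresh inputs (Theorems 4.1 and 4.4). In particular, the exponent of the Bayes-optimal learning curve can be read from the GGN spectrum at a random initialization. We also show that sampled Laplace fails once the width exceeds a constant times the effective number of parameters (Theorem 5.1).

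The comparison with the exact posterior needs no identifiability, no log-concavity and no bound on the smallest tangent-kernel eigenvalue. It assumes no relation between the numbers of weights and observations.

## 2 Background: Laplace approximations and information

Let $f(w,x)$ be a scalar model with weights $w\in\mathbb R^D$ and prior $\mathcal N(0,I)$. Any Gaussian prior takes this form after an affine change of weights. Throughout, the labels come from the model:
$$y_i=f(W,x_i)+\sigma\xi_i,\qquad i=1,\dots,N,$$
where $W$ is drawn from the prior and the $\xi_i$ are independent standard Gaussians. Put
$$F(w)=\sigma^{-1}\big(f(w,x_i)\big)_{i\le N},\qquad J_w=\nabla F(w)\in\mathbb R^{N\times D},\qquad \mathrm{GGN}_w=J_w^\top J_w .$$
The rescaled labels are $Y=F(W)+Z$ with $Z\sim\mathcal N(0,I)$.

**Sampled and linearized Laplace.** The Laplace approximation at $\hat w$ is $q_{\hat w}=\mathcal N(\hat w,\Sigma_{\hat w})$, where $\Sigma_{\hat w}=(I+\mathrm{GGN}_{\hat w})^{-1}$. Sampled Laplace predicts with $f(w,x)$ for $w\sim q_{\hat w}$. The LLA predicts with a Gaussian of mean $f(\hat w,x)$ and variance
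$$\nabla f(\hat w,x)^\top\Sigma_{\hat w}\nabla f(\hat w,x).$$

**Where to linearize.** Equivalent weights have different GGNs, so a representative must be chosen. We use a posterior draw $\hat W$. Section 7 shows that the posterior mode cannot replace it. Averaged over the labels, $\hat W$ has the law of the prior.

**Four measures of uncertainty.** The exact posterior has an information gain and a total variance on the training inputs, in units of $\sigma^2$:
$$\mathcal I=I(W;Y)=\mathbb E\,\mathrm{KL}(\text{posterior}\,\|\,\text{prior}),\qquad \mathcal V=\mathbb E\big|F(W)-\mathbb E[F(W)\mid Y]\big|^2 .$$
Their Laplace counterparts are
$$\Lambda=\tfrac12\,\mathbb E\log\det(I+\mathrm{GGN}_W),\qquad \Gamma=\mathbb E\operatorname{tr}\big(J_W\Sigma_WJ_W^\top\big).$$
Here $\Lambda$ is the log-determinant term of the Laplace evidence, which we call the *Occam factor*. The total LLA variance $\Gamma$ is MacKay's (1992) *effective number of parameters*. The first pair is defined by posterior integrals. The second pair needs only Jacobians at random weights.

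## 3 Information in linear and polynomial models

**For linear models** the Laplace approximation has the exact covariance, so $\mathcal I=\Lambda$ and $\mathcal V=\Gamma$. Directions in the kernel of the GGN contribute nothing.

**For nonlinear models** two classical bounds are available:
$$\mathcal I\le\tfrac12\log\det\big(I+\mathbb E\,J_W^\top J_W\big),\qquad \mathcal I\le\tfrac12\log\det\big(I+\mathbb E\,J_WJ_W^\top\big). \tag{2}$$
The first is Efroimovich's inequality (see Aras et al., 2019). The second combines the Gaussian maximum-entropy bound with the Poincaré inequality.

Both average the matrix before taking the determinant, which destroys its low rank. The first bound charges for the turning of the kernel. In model (1) it tends to $\sigma^{-2}$, whereas $\mathcal I\le\frac12\log(1+\sigma^{-2})$. The second charges for the turning of the image. For $F(w)=ww^\top$ it is of order $D^2$, whereas $\Lambda$ is of order $D\log D$.

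To reach the Occam factor, the expectation must move outside the determinant. This goes against Jensen's inequality. For polynomials it costs only a constant.

**Theorem 3.1.** *Let $F:\mathbb R^D\to\mathbb R^N$ be a polynomial map of degree at most $k$, where $k\ge1$. Then*
$$\frac{\Lambda}{3k^3}\le\mathcal I\le e^{3k^2}\Lambda .$$

The constants do not depend on $D$, $N$ or the coefficients, and hence not on the noise level.

**Intuitively**, suppose first that $F$ is linear in each of $k$ independent blocks of weights. The information about all blocks is at most the sum of the information about each block given the others. Each term concerns a linear model, where Laplace is exact. A general polynomial is a multilinear map of this kind plus a remainder of lower degree. The Jacobians of both pieces are short linear combinations of Jacobians of $F$ at Gaussian points. Such combinations preserve approximate low rank, which full averages do not. The proof is in Appendix B.

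## 4 Information in neural networks

### 4.1 Smooth models

Call a map *admissible* if it is smooth and it and each of its derivatives grow at most polynomially. Write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and put
$$S_n=\sum_{j=1}^n\mathbb E|\nabla^jF(W)|^2 .$$

**Theorem 4.1.** *Let $F:\mathbb R^D\to\mathbb R^N$ be admissible.*

*(a) For every $n\ge2$,*
$$\mathcal I\le C_n\,\Lambda^{1-1/n}S_n^{1/n},\qquad \Lambda\le C_n\,\mathcal I^{1-1/n}S_n^{1/n},$$
*where $C_n$ depends only on $n$.*

*(b) For every $\varepsilon\in(0,1)$ there are $n$ and $C$, depending only on $\varepsilon$, such that*
$$\alpha\le C\,\beta^{1-\varepsilon}S_n^{\varepsilon}\qquad\text{for all }\alpha,\beta\in\{\mathcal I,\mathcal V,\Lambda,\Gamma\}.$$

The proof is in Appendix C. The nonlinearity need not be small, since it enters only through an arbitrarily small power of $S_n$.

### 4.2 Networks of any width

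Let $G$ be an independent copy of $W$, and put $W_\theta=W\cos\theta+G\sin\theta$. Every point of this path is a prior draw.

**Definition 4.2.** A model is *regular*, with bounds $B=(B_{j,p})$, if for every input $x$ in its domain $f(\cdot,x)$ is admissible and
$$\mathbb E|\partial_\theta^jf(W_\theta,x)|^p\le B_{j,p}\qquad\text{for all integers }j\ge0,\ p\ge1 .$$

Consider the fully connected network with inputs $h^0=x\in\mathbb R^{m_0}$, $|x|^2\le m_0$, and
$$z^l=\frac{A^lh^{l-1}}{\sqrt{m_{l-1}}}+b^l,\quad h^l=\phi(z^l)\in\mathbb R^{m_l}\quad(1\le l\le L),\qquad f=\frac{\langle a,h^L\rangle}{\sqrt{m_L}}+b^{L+1}. \tag{3}$$
All weights and biases have independent standard Gaussian priors.

**Lemma 4.3.** *If $\phi$ is admissible, then (3) is regular, with bounds that depend only on $L$ and $\phi$.*

This covers tanh, sigmoid, softplus, GELU, SiLU and sine networks. A regular model has $S_n\le nB_{n,2}N/\sigma^2$ by Lemma A.2. Theorem 4.1 therefore compares the four quantities uniformly over widths, input sets and noise levels, with $S_n$ replaced by $N/\sigma^2$.

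### 4.3 Predictive variance

Now draw the training inputs and a test input $x$ independently from any distribution on the domain. The exact and linearized predictive variances are
$$v_N=\mathbb E\operatorname{Var}\big(f(W,x)\mid x,\text{data}\big),\qquad \ell_N=\mathbb E\,\nabla f(\hat W,x)^\top\Sigma_{\hat W}\nabla f(\hat W,x).$$
Let $\mu_j(w)$ be the eigenvalues of the population matrix $\mathcal F_w=\mathbb E_x\nabla f(w,x)\nabla f(w,x)^\top$, and put
$$s_N=\mathbb E\sum_j\frac{\mu_j(W)}{1+N\mu_j(W)/\sigma^2}.$$

**Theorem 4.4.** *For a regular model and every $\varepsilon\in(0,1)$ there is $C=C(\varepsilon,\sigma,B)$ such that, for every $N$,*
$$\alpha\le C\beta^{1-\varepsilon}\qquad\text{for all }\alpha,\beta\in\{v_N,\ell_N,s_N\}.$$
*For the network (3), $C$ depends only on $\varepsilon$, $\sigma$, the depth and the activation.*

Lemma 4.3 and Theorem 4.4 are proved in Appendix D. The theorem has three consequences.

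**Calibration.** The mean $f(\hat W,x)$ of the LLA has squared error $2v_N$, because $W$ and $\hat W$ are independent given the data. The LLA reports variance $\ell_N$. Let the widths, input distribution and sample size vary in any way, with depth, activation and noise fixed. If either quantity tends to zero, then
$$\log\ell_N/\log v_N\to1 .$$

**Learning curves.** The number $v_N$ is the least mean squared error that any algorithm can achieve, with unlimited computation. The number $s_N$ is within a factor two of $\mathbb E\sum_j\min(\mu_j,\sigma^2/N)$. So learning a random smooth network has the same exponent as linear regression on its own gradient features, even though the learner is not told those features.

**Lower bounds.** Suppose that on $N+1$ random inputs the smallest eigenvalue of $J_WJ_W^\top$ exceeds a constant with probability one half. Then $\Gamma$ is of order $N$, and (11) below with Theorem 4.4 bounds $v_N$ from below by a constant. Thus tangent-kernel bounds at initialization give sample-complexity lower bounds for all learners.

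## 5 Sampling without linearization

The same Gaussian gives a very different answer when it is passed through the network itself.

**Theorem 5.1.** *There is an absolute constant $c_0>0$ with the following property. Take (3) with $\phi=\tanh$, any depth $L\ge1$, and all hidden widths equal to $m$. For any training inputs, any $\sigma>0$ and any input $x$ in the domain,*
$$\mathbb E\operatorname{Var}_{w\sim q_{\hat W}}f(w,x)\ \ge\ \tfrac14\big(c_0-4\Gamma/m\big)_+^2 .$$

The proof is in Appendix E. On the training inputs the LLA has average variance $\sigma^2\Gamma/N$, and Theorem 4.1 compares this with the exact value $\sigma^2\mathcal V/N$. Both are at most $\sigma^2$. Once $m\ge8\Gamma/c_0$, sampled Laplace has variance at least $c_0^2/16$, however small the other two are.

## 6 Related work

Roy et al. (2024) supply the question and the picture of a kernel that turns along the reparameterizations. Miani, Roy and Hauberg (2024) bound the LLA variance on training points by singular values of the Jacobian. Neither paper compares it with the exact posterior variance. Two recent preprints examine errors that remain after a Laplace approximation is bent along a ridge or along geodesics (arXiv:2612.32597; arXiv:2612.09160).

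Non-asymptotic guarantees for Laplace's approximation show that the posterior is close to a Gaussian in weight space (Spokoiny, 2023; Katsevich, 2023). They are much more precise than ours where they apply. They require a dominant mode and higher derivatives that are small on the scale of the posterior. Other theories take a limit, either in the sample size for a fixed model (Clarke and Barron, 1990; Watanabe, 2009) or in the width for fixed data (Hron et al., 2020).

The closest general inequalities we know are those in (2). Jeon and Van Roy (2022) bound the information gain of networks by rate-distortion arguments for particular priors. The quantity $\Lambda$ is also the Bayesian D-optimality criterion of nonlinear experimental design, where it is motivated by asymptotic normality (Chaloner and Verdinelli, 1995). Theorem 4.1 gives it a finite-sample guarantee.

Geometrically, our upper bound is related to Yomdin's (1983) quantitative Sard theorem. That theorem bounds covering numbers of an image by singular values of the Jacobian, with constants that depend on the dimension. Ours is a Gaussian average with no such dependence.

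Our tools are classical. They are Han's (1978) inequality, the I–MMSE identity (Guo et al., 2005), polarization as used in decoupling (de la Peña and Giné, 1999), and the Gaussian rotation of Maurey and Pisier (Pisier, 1986). The passage from cumulative information to risk through Hellinger distance is also standard (Haussler and Opper, 1997).

## 7 Examples and limits

**The posterior mode cannot be used.** In model (1), the least value of $(|a|^2+|b|^2)/2$ subject to $f=u$ is $\sqrt m\,|u|$. The mode is therefore $a=b=0$ whenever $|y|\le\sigma^2\sqrt m$. The Jacobian vanishes there. So with probability tending to one the LLA at the mode reports zero variance, while the exact variance tends to $\sigma^2/(1+\sigma^2)$.

**A power of $S_n$ is necessary.** Let $D=N=1$ and $\omega\to\infty$.

- For $F(w)=\sin(\omega w)/\omega$ we have $\mathcal I\le\omega^{-2}$, $\Lambda\asymp1$ and $S_n\le n\omega^{2n-2}$. So the exponent $1/n$ in the second bound of Theorem 4.1(a) is optimal.
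- For $F(w)=\tanh(\omega w)$ we have $\mathcal I\asymp1$, $\Lambda=O(\omega^{-1}\log^2\omega)$ and $S_n=O(\omega^{2n-1})$. So the exponent in the first bound cannot be lowered below $1/(2n)$.

**For ReLU networks the LLA can have the wrong exponent.** Let $f=m^{-1/2}\sum_ja_j\,\mathrm{ReLU}(\langle u_j,x\rangle)$, with $x$ uniform on the unit circle and $\sigma=1$.

The prior covariance kernel has eigenvalues $O(j^{-4})$. The maximum-entropy bound and concavity of $\log\det$ give an expected information gain of $O(N^{1/4})$. Inequality (10) below uses only moments of $f$, so $v_N=O(N^{-3/4+\varepsilon})$ at every width.

The limiting tangent kernel contains the term $(\pi-|\vartheta|)\cos\vartheta/(2\pi)$, where $\vartheta$ is the angle between the inputs. Its even Fourier coefficients are of order $j^{-2}$ (compare Bietti and Mairal, 2019). The law of large numbers, Fatou's lemma and (12) give $\liminf_{m\to\infty}\ell_N\ge cN^{-1/2}$. Here the LLA is too cautious by a polynomial factor.

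## 8 Conclusion

For smooth networks, the GGN at a typical weight measures how much the data reveal and how much uncertainty remains. This holds even when the Laplace Gaussian is far from the posterior. The linearized predictive uses only that measurement. The sampled predictive also relies on the shape of the Gaussian, which is wrong in wide networks.

Our statements are averages over labels drawn from the model, with Gaussian noise and test inputs from the training distribution. They fix exponents, and their constants are large. They do not say how to obtain a posterior draw. We leave open whether $e^{3k^2}$ can be replaced by a polynomial in $k$, and whether the bound $v_N\le C\ell_N^{1-\varepsilon}$ holds for ReLU networks.

## A Recap

**Notation.** The vectors $G,G_1,G_2,\dots$ are independent standard Gaussians. In a finite list, $G_{-j}$ denotes all entries except $G_j$. Constants $C_n$ depend only on $n$ and may change from line to line. For a matrix $A$ put
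$$\lambda(A)=\tfrac12\log\det(I+A^\top A),$$
so that $\Lambda=\mathbb E\lambda(J_W)$. For a square-integrable random vector $X$ and side information $U$ put
$$\iota(X\mid U)=I(X;X+Z\mid U)=h(X+Z\mid U)-h(Z).$$
Here $Z$ is an independent standard Gaussian and $h$ is differential entropy. Thus $\mathcal I=\iota(F(W))$.

**Lemma A.1.**

1. *$\iota(X\mid U)\le\frac12\mathbb E|X|^2$. It is unchanged if a function of $U$ is added to $X$, and it does not increase if $U$ is enlarged.*
2. *The function $t\mapsto\iota(\sqrt t\,X\mid U)$ vanishes at $0$ and has the nonincreasing derivative $\frac12\mathbb E|X-\mathbb E[X\mid\sqrt t\,X+Z,U]|^2$.*
3. *For any finite vector $c$ of real constants, $\iota(\sum_jc_jX_j\mid U)\le\max(1,|c|^2)\sum_j\iota(X_j\mid U)$.*
4. *If $X$ is a function of $G_1,\dots,G_M$, then $\iota(X)\le\sum_j\iota(X\mid G_{-j})$.*
5. *If $A$ is a function of $U$ and $G$ is independent of $U$, then $\iota(AG\mid U)=\mathbb E\lambda(A)$.*

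*Proof.* Parts 1 and 5 are standard facts about Gaussian entropy. Part 2 is the I–MMSE identity of Guo et al. (2005), applied given $U$.

For part 3, assume $c\ne0$ and let $Y_j=X_j+Z_j$ with independent noises. By subadditivity of entropy, the conditional information between the lists $(X_j)$ and $(Y_j)$ is at most $\sum_j\iota(X_j\mid U)$. The vector $\sum_jc_jY_j/|c|$ observes $\sum_jc_jX_j/|c|$ in standard Gaussian noise. Data processing bounds its information by the same sum. Rescaling by $|c|$ costs at most a factor $\max(1,|c|^2)$, by part 2.

For part 4, put $Y=X+Z$. By the chain rule and independence,
$$\iota(X)=\sum_jI(G_j;Y\mid G_1,\dots,G_{j-1})\le\sum_jI(G_j;Y,G_{-j})=\sum_jI(G_j;Y\mid G_{-j}).\qquad\square$$

By part 5, $\lambda(A)\le\frac12|A|^2$, the function $t\mapsto\lambda(\sqrt tA)$ is concave and nondecreasing, and
$$\lambda\Big(\sum_jc_jA_j\Big)\le\max(1,|c|^2)\sum_j\lambda(A_j). \tag{4}$$
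The Gaussian Poincaré inequality gives $2\mathcal I\le S_1$. Part 2 gives $\mathcal V\le2\mathcal I$. Together with $u/(1+u)\le\log(1+u)\le u$, we obtain
$$\mathcal V\le2\mathcal I\le S_1,\qquad \Gamma\le2\Lambda\le S_1. \tag{5}$$

**Lemma A.2.** *For admissible $F$ and every $\theta$, we have $S_n\le n\,\mathbb E|\partial_\theta^nF(W_\theta)|^2$. Moreover, for $1\le j\le n$,*
$$\mathbb E|\partial_\theta^jF(W_\theta)|^2\le C_nS_n,\qquad \mathbb E|\partial_\theta^{j-1}J_{W_\theta}|^2\le C_nS_n .$$

*Proof.* Let $e_q$ be the squared norm of the degree-$q$ Hermite component of $F$. Then
$$\mathbb E|\nabla^jF|^2=\sum_qq(q-1)\cdots(q-j+1)\,e_q,$$
so $S_n/n\le\sum_qq^ne_q\le C_nS_n<\infty$. Mehler's formula gives
$$\mathbb E\langle F(W_\theta),F(W_{\theta'})\rangle=\sum_qe_q\cos^q(\theta-\theta').$$
The function $\cos^q$ is the characteristic function of a sum $R_q$ of $q$ independent signs. Differentiating $j$ times in each angle gives
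$$\mathbb E|\partial_\theta^jF(W_\theta)|^2=\sum_qe_q\,\mathbb ER_q^{2j}.$$
The claims about $F$ follow from $q^j\le\mathbb ER_q^{2j}\le(2j-1)!!\,q^j$. The claim about $J$ is immediate for $j=1$. For $j\ge2$, apply the upper bound just proved to the map $w\mapsto J_w$, with $n-1$ in place of $n$. $\square$

## B Proof of Theorem 3.1

### B.1 The lower bound

The function $\theta\mapsto F(W_\theta)$ is a trigonometric polynomial of degree at most $k$, with derivative $J_WG$ at zero. Interpolation at the $2k+1$ points $\theta_j=2\pi j/(2k+1)$ gives
$$J_WG=\sum_jc_jF(W_{\theta_j}),\qquad |c|^2=\frac1{2k+1}\sum_{|l|\le k}l^2\le k^2,$$
where the value of $|c|^2$ is Parseval's identity. Each $W_{\theta_j}$ is standard Gaussian. By Lemma A.1,
$$\Lambda=\iota(J_WG\mid W)\le\iota(J_WG)\le k^2(2k+1)\,\mathcal I\le3k^3\,\mathcal I .$$

### B.2 The upper bound

We use induction on $k$. For $k=1$ we have $\mathcal I=\Lambda$. Let $k\ge2$, and write the degree-$k$ homogeneous part of $F$ as $T(w,\dots,w)$, with $T$ symmetric and $k$-linear. Put
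$$W=\frac{G_1+\dots+G_k}{\sqrt k},\qquad U=\Big(G_j-\frac W{\sqrt k}\Big)_{j\le k},\qquad X=k^{k/2}\,T(G_1,\dots,G_k).$$
The Gaussian vectors $W$ and $U$ are uncorrelated, hence independent. Substituting $G_j=W/\sqrt k+U_j$ shows that $X$ equals $T(W,\dots,W)$ plus terms of lower degree in $W$. So for fixed $U$,
$$R=F(W)-X$$
is a polynomial in $W$ of degree at most $k-1$.

**The multilinear part.** Write $X=A_jG_j$, where $A_j=k^{k/2}T(\,\cdot\,,G_{-j})$. For signs $\eta=(\eta_i)_{i\ne j}$, the point
$$W^\eta=(k-1)^{-1/2}\sum_{i\ne j}\eta_iG_i$$
is standard Gaussian. The Jacobian $J_w$ has degree at most $k-1$, with top part $kT(\cdot,w,\dots,w)$. Averaging against the product of the signs keeps only the terms in which every $G_i$, $i\neq j$, appears exactly once. Hence
$$A_j=\frac{\kappa}{2^{k-1}}\sum_\eta\Big(\prod_{i\ne j}\eta_i\Big)J_{W^\eta},\qquad \kappa=\frac{k^{k/2}(k-1)^{(k-1)/2}}{k!}\le e^k .$$
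By (4),
$$\mathbb E\lambda(A_j)\le\max(2^{k-1},\kappa^2)\,\Lambda\le e^{2k}\Lambda .$$
Parts 4 and 5 of Lemma A.1 now give $\iota(X)\le ke^{2k}\Lambda$.

**The remainder.** With $U$ held fixed, $\nabla_WR=J_W-k^{-1/2}\sum_jA_j$. The coefficients have squared norm $2$, so (4) gives
$$\mathbb E\lambda(\nabla_WR)\le2(1+ke^{2k})\Lambda\le4ke^{2k}\Lambda .$$
Apply the induction hypothesis for each value of $U$ and average:
$$\iota(R\mid U)\le e^{3(k-1)^2}\,4ke^{2k}\Lambda .$$

**Combining the parts.** Since $U$ is independent of $W$,
$$\mathcal I=\iota(X+R\mid U)\le2\iota(X)+2\iota(R\mid U)\le10k\,e^{2k}e^{3(k-1)^2}\Lambda .$$
For $k\ge2$ we have $10k\le e^{2k}$ and $3(k-1)^2+4k\le3k^2$. This completes the induction. $\square$

## C Proof of Theorem 4.1

If $F$ is constant, all quantities vanish. Assume it is not, so that $\mathcal I,\Lambda>0$.

### C.1 The first inequality of (a)

Fix an integer $M\ge2$. For $0\le u\le1/\sqrt2$ put
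$$\Phi(u)=F\big(\sqrt{1-u^2}\,W+uG\big),\qquad \Psi(u)=J_{\sqrt{1-u^2}\,W+uG},$$
and let $s=M^{-1/2}$. Write a prior draw as $M^{-1/2}(G_1+\dots+G_M)$. Lemma A.1(4) gives
$$\mathcal I\le M\,\iota(\Phi(s)\mid W). \tag{6}$$

Let $P=\sum_{j<n}s^j\Phi^{(j)}(0)/j!$. For fixed $W$, this is a polynomial in $G$ of degree at most $n-1$. Since $\nabla_G\Phi(u)=u\Psi(u)$,
$$\nabla_GP=s\sum_{j<n-1}s^j\,\Psi^{(j)}(0)/j! .$$

The change of variable $\theta=\arcsin u$ has bounded derivatives of each order on $[0,1/\sqrt2]$. So Lemma A.2 bounds $\mathbb E|\Phi^{(n)}(u)|^2$ and $\mathbb E|\Psi^{(n-1)}(u)|^2$ by $C_nS_n$ on that interval. Taylor's formula with integral remainder gives
$$\mathbb E|\Phi(s)-P|^2+\mathbb E|s\Psi(s)-\nabla_GP|^2\le C_nM^{-n}S_n .$$

The matrix $\Psi(s)$ has the law of $J_W$. By (4), $\mathbb E\lambda(\nabla_GP)\le2\Lambda+C_nM^{-n}S_n$. Apply Theorem 3.1 to $P$ for each fixed $W$, and use Lemma A.1:
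$$\iota(\Phi(s)\mid W)\le2\iota(P\mid W)+\mathbb E|\Phi(s)-P|^2\le C_n\big(\Lambda+M^{-n}S_n\big).$$
Insert this into (6) and take $M=\lceil(S_n/\Lambda)^{1/n}\rceil$. By (5), $2\le M\le2(S_n/\Lambda)^{1/n}$. The first inequality follows.

### C.2 The second inequality of (a)

Choose $c_0,\dots,c_{n-1}$ such that $\sum_jc_jp(j)=p'(0)$ for every polynomial $p$ of degree less than $n$. For $0<\theta\le1$, Taylor's formula and Lemma A.2 give
$$\theta J_WG=\sum_jc_jF(W_{j\theta})+R,\qquad \mathbb E|R|^2\le C_n\theta^{2n}S_n .$$
By concavity and Lemma A.1,
$$\theta^2\Lambda\le\mathbb E\lambda(\theta J_W)=\iota(\theta J_WG\mid W)\le C_n\big(\mathcal I+\theta^{2n}S_n\big).$$
Take $\theta^{2n}=\mathcal I/S_n$, which is at most one by (5).

### C.3 Proof of (b)

Write $\alpha\preceq\beta$ if the inequality in (b) holds for this pair and every $\varepsilon$. All four quantities are at most $S_1$, and $S_n$ is nondecreasing in $n$. So it suffices to check arbitrarily small $\varepsilon$, and the relation is transitive. By (5) and part (a),
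$$\mathcal V\preceq\mathcal I\preceq\Lambda,\qquad \Gamma\preceq\Lambda .$$

For $u\ge0$ we have $\log(1+u)\le C_\varepsilon\,(u/(1+u))^{1-\varepsilon}u^\varepsilon$. Sum this over the eigenvalues of the GGN and apply Hölder's inequality. This gives $\Lambda\preceq\Gamma$.

It remains to prove $\Lambda\preceq\mathcal V$. Variance is a derivative of information, and part (a) cannot be differentiated. We apply it instead to a sequence of narrower priors.

Fix an integer $p\ge1$, and put
$$n=1+p(2p+2),\qquad \rho=S_n/\Lambda\ge2,\qquad \Lambda(\tau)=\mathbb E\lambda(\sqrt\tau J_W).$$
By concavity, $\tau S_n\le\rho\Lambda(\tau)$ for $\tau\le1$. For $0<\delta\le1$, write $W=\sqrt{1-\delta}\,W'+\sqrt\delta\,G$ with $W',G$ independent standard Gaussians. Put
$$\mathcal I(t,\delta)=\iota\big(\sqrt t\,F(W)\mid W'\big).$$

For fixed $W'$, the map $G\mapsto\sqrt tF(W)$ is admissible and has Jacobian $\sqrt{t\delta}\,J_W$. The mean over $W'$ of its Sobolev sum of order $n$ is at most $t\delta S_n$. Apply (a) to this map and average with Hölder's inequality. For $t\delta\le1$ this gives
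$$\mathcal I(t,\delta)\le C_n\rho^{1/n}\Lambda(t\delta),\qquad \Lambda(t\delta)\le C_n\,\mathcal I(t,\delta)^{1-1/n}\big(\rho\Lambda(t\delta)\big)^{1/n}.$$
Hence, with $A=C_n\rho^{1/(n-1)}\ge2$ for a large enough $C_n$,
$$A^{-1}\Lambda(t\delta)\le\mathcal I(t,\delta)\le A\,\Lambda(t\delta)\qquad(t\delta\le1). \tag{7}$$

Side information and a stronger signal can only reduce the estimation error. So Lemma A.1(2) gives, for $K\ge1$,
$$\mathcal I(K,\delta)-\mathcal I(1,\delta)\le K\mathcal V/2 .$$
Take $\delta=\tau/K$ and use (7):
$$\Lambda(\tau)\le AK\mathcal V/2+A^2\Lambda(\tau/K)\qquad(0<\tau\le1). \tag{8}$$
Iterate (8) $p$ times from $\tau=1$, and use $\Lambda(\tau)\le\tau S_n/2$:
$$\Lambda\le A^{2p}K\mathcal V+A^{2p}K^{-p}S_n/2 .$$
With $K=A^2\rho^{1/p}$, the last term equals $\Lambda/2$. Therefore
$$\Lambda\le2A^{2p+2}\rho^{1/p}\,\mathcal V\le C_p\,\rho^{2/p}\,\mathcal V .$$
Substituting $\rho=S_n/\Lambda$ gives $\Lambda\le C_p\mathcal V^{p/(p+2)}S_n^{2/(p+2)}$. Since $p$ is arbitrary, $\Lambda\preceq\mathcal V$. $\square$

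## D Proofs for neural networks

### D.1 Proof of Lemma 4.3

Sums, products and compositions of admissible maps are admissible. Evaluate the network at $W_\theta$, and put $r_j^l=|\partial_\theta^jh^l|/\sqrt{m_l}$. We show by induction on $l$ that each moment of each $r_j^l$ is bounded independently of the widths and the input. For $l=0$ we have $r_0^0\le1$ and $r_j^0=0$ for $j\ge1$.

By Leibniz's rule, coordinate $u$ of $\partial_\theta^jz^{l+1}$ is a standard Gaussian, coming from the bias, plus
$$\sum_{i=0}^j\binom ji\frac{\langle\partial_\theta^iA_u^{l+1},\,\partial_\theta^{j-i}h^l\rangle}{\sqrt{m_l}} .$$
Each derivative of the row $A_u^{l+1}$ is a standard Gaussian vector, independent of the earlier layers. Given those layers, the $i$-th fraction is a centered Gaussian with standard deviation $r_{j-i}^l$. So this coordinate has bounded moments of every order.

The chain rule, the polynomial growth of the derivatives of $\phi$, and Hölder's inequality give the same for each coordinate of $\partial_\theta^jh^{l+1}$. Jensen's inequality then bounds the moments of $r_j^{l+1}$. The output is one more affine layer. $\square$

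### D.2 Proof of Theorem 4.4

Constants here depend on $\varepsilon$, $\sigma$ and $B$. Write $\alpha\lesssim\beta$ if $\alpha\le C\beta^{1-\varepsilon}$ for every $\varepsilon\in(0,1)$. This relation is transitive. All quantities below are bounded by constants, so $\alpha\le C\beta$ implies $\alpha\lesssim\beta$.

Regard the test input as $x_{N+1}$. Let $\bar{\mathcal I},\bar{\mathcal V},\bar\Gamma$ be the quantities of Section 2 for $N+1$ observations, averaged over the inputs and divided by $N+1$. By Lemma A.2, $S_n\le nB_{n,2}(N+1)/\sigma^2$. Theorem 4.1(b) and Jensen's inequality give
$$\bar{\mathcal I}\lesssim\bar\Gamma\lesssim\bar{\mathcal V}.$$
We also use the following form of Hölder's inequality, valid for any random $q\ge0$:
$$\mathbb Eq\le\Big(\mathbb E\frac q{1+q}\Big)^{1-\varepsilon}\Big(\mathbb E\,q(1+q)^{1/\varepsilon-1}\Big)^{\varepsilon}. \tag{9}$$

**The exact posterior.** Put $X=f(W,x_{N+1})/\sigma$. Let $U_k$ consist of all inputs and the first $k$ labels. By exchangeability,
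$$\bar{\mathcal V}=\mathbb E\operatorname{Var}(X\mid U_{N+1})\le v_N/\sigma^2 .$$
By the chain rule, exchangeability and Lemma A.1(1),
$$\bar{\mathcal I}=\frac1{N+1}\sum_{k=0}^N\iota(X\mid U_k)\ge\iota(X\mid U_N).$$

Let $X'$ be a conditionally independent copy of $X$ given $U_N$, and put $q=(X-X')^2/8$. The information $\iota(X\mid U_N)$ is the mean KL divergence from $\mathcal N(X,1)$ to the conditional law of $X+Z$. KL divergence dominates the squared Hellinger distance $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. The triangle inequality for $H$ gives
$$\iota(X\mid U_N)\ge\tfrac14\mathbb EH^2\big(\mathcal N(X,1),\mathcal N(X',1)\big)=\tfrac12\mathbb E(1-e^{-q})\ge\tfrac12\mathbb E\frac q{1+q}.$$
We have $\mathbb Eq=v_N/(4\sigma^2)$, and regularity bounds every moment of $q$. So (9) gives
$$v_N\lesssim\bar{\mathcal I}. \tag{10}$$

**The linearized predictive.** Let $\mathrm{GGN}_W$ use the first $N$ inputs, and now put
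$$q=\sigma^{-2}\,\nabla f(W,x_{N+1})^\top(I+\mathrm{GGN}_W)^{-1}\nabla f(W,x_{N+1}).$$
Then $\mathbb Eq=\ell_N/\sigma^2$. The Sherman–Morrison formula and exchangeability give $\bar\Gamma=\mathbb E[q/(1+q)]$.

We have $q\le|\nabla f|^2/\sigma^2$. Every moment of $|\nabla f|$ is bounded, because $\partial_\theta f(W_\theta,x)$ at $\theta=0$ is conditionally $\mathcal N(0,|\nabla f|^2)$. So (9) gives
$$\sigma^2\bar\Gamma\le\ell_N\lesssim\bar\Gamma. \tag{11}$$

Finally, given $W$, the mean of $\mathrm{GGN}_W$ is $N\mathcal F_W/\sigma^2$. Matrix inversion is operator convex, so
$$\ell_N=\mathbb E\operatorname{tr}\big(\mathcal F_W(I+\mathrm{GGN}_W)^{-1}\big)\ge s_N. \tag{12}$$
Concavity of $A\mapsto\operatorname{tr}(A(I+A)^{-1})$, applied with $N+1$ inputs, gives $\bar\Gamma\le s_N/\sigma^2$.

Altogether,
$$v_N\lesssim\bar{\mathcal I}\lesssim\bar\Gamma\lesssim s_N\lesssim\ell_N\lesssim\bar\Gamma\lesssim\bar{\mathcal V}\lesssim v_N.\qquad\square$$

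## E Proof of Theorem 5.1

Fix a center $\hat w$. Write $\Sigma=\Sigma_{\hat w}$ and $\gamma=\operatorname{tr}(\mathrm{GGN}_{\hat w}\Sigma)$. Let $\bar H$ be the mean of $\nabla_w^2f(w,x)$ under $q_{\hat w}$. Keeping only the second Hermite component gives
$$\operatorname{Var}_{q_{\hat w}}f\ge\tfrac12\big|\Sigma^{1/2}\bar H\,\Sigma^{1/2}\big|^2 .$$

Let $E$ be the span of the eigenvectors of $\mathrm{GGN}_{\hat w}$ with eigenvalue at most one, and let $\Pi_E$ be the orthogonal projection onto it. The codimension of $E$ is at most $2\gamma$. It is invariant under $\Sigma$, and $\Sigma\succeq\frac12I$ on it. Hence
$$\operatorname{Var}_{q_{\hat w}}f\ge\tfrac18|\Pi_E\bar H\Pi_E|^2 .$$

The block of $\bar H$ between the readout $a$ and the last hidden bias $b^L$ is
$$m^{-1/2}\operatorname{diag}(p),\qquad p_j=\mathbb E_{q_{\hat w}}\tanh'(z_j^L)\in[0,1].$$
Let $Q\subseteq\mathbb R^m$ consist of the vectors that lie in $E$ both when placed in the $a$ coordinates and when placed in the $b^L$ coordinates. Its codimension is at most $4\gamma$. For an orthonormal basis $(u_i)$ of $Q$, the symmetry of $\bar H$ and the Cauchy–Schwarz inequality give
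$$|\Pi_E\bar H\Pi_E|^2\ge\frac2m\sum_i\big(u_i^\top\operatorname{diag}(p)\,u_i\big)^2\ge\frac2{m^2}\Big(\sum_jp_j-4\gamma\Big)_+^2 .$$
Now average over $\hat w=\hat W$. Since $\mathbb E\gamma=\Gamma$, Jensen's inequality gives
$$\mathbb E\operatorname{Var}_{q_{\hat W}}f\ge\tfrac14\Big(\frac1m\sum_j\mathbb Ep_j-\frac{4\Gamma}m\Big)_+^2 .$$

It remains to bound the mean of the $p_j$ from below. Since $\Sigma\preceq I$ and $\hat W\sim\mathcal N(0,I)$, any convex function of the sampled weights has mean at most its mean under $\mathcal N(0,2I)$.

For $L=1$, the vector $z^1$ is linear in the weights, so $\mathbb E|z^1|^2\le4m$. For $L\ge2$, we have $|h^{L-1}|\le\sqrt m$, so
$$|z^L|^2\le2\|A^L\|_{\mathrm{op}}^2+2|b^L|^2 .$$
A standard Gaussian $m\times m$ matrix has mean squared operator norm at most $4m+1$. So $\mathbb E|z^L|^2\le24m$ in both cases.

By Markov's inequality, a uniformly chosen coordinate satisfies $|z_j^L|\le7$ with probability at least one half. The theorem follows with $c_0=\frac12\tanh'(7)$. $\square$
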